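\documentclass[12pt]{amsart}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theo}{Theorem}[section]
\newtheorem{coro}[theo]{Corollary}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{Rq}[theo]{Remark}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\mr}{maxroot}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\newcommand{\cP}{\mathcal P}

\title{Extracting from several blocks at once inside a matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $A$ be a positive definite $n\times n$ matrix written as a sum of positive semidefinite matrices, which are grouped into blocks. Youssef showed that, if the rest of the sum is kept fixed, a block of leverage $\tau$ can be reduced to any number $k\ge\tau$ of its summands while $\Tr(A^{-1})$ grows by a factor independent of $n$. We ask whether all the blocks can be reduced at the same time. We prove that the worst-case loss stays bounded in $n$ exactly when $\tau<k^2/(k+1)$, and we give an explicit bound. The worst-case loss is polynomial in $n$ for $k^2/(k+1)<\tau<k$, with an exponent of order $1/(k-\tau)$ as $\tau$ approaches $k$, and it is exponential for $\tau=k$.
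\end{abstract}

\maketitle

\section{Introduction}

For a real matrix $U$, we write $U^t$ for its transpose, $\Vert U\Vert_{\rm HS}$ for its Hilbert-Schmidt norm and $U_\sigma$ for the submatrix formed by the columns indexed by $\sigma$. Symmetric matrices are compared in the semidefinite order $\preceq$, and the trace of the inverse of a singular matrix is $+\infty$. Unless stated otherwise, $B$ and the $B_i$ are positive semidefinite $n\times n$ matrices, of any rank, whose sum $A=B+\sum_iB_i$ is invertible. The indices $i$ are partitioned into \emph{blocks} $\nu_1,\ldots,\nu_q$ of sizes $m_1,\ldots,m_q$, and we put
$$
C_j=\sum_{i\in\nu_j}B_i,\qquad \tau_j=\Tr(A^{-1}C_j),\qquad A_\sigma=B+\sum_{i\in\sigma}B_i .
$$
We call $\tau_j$ the \emph{leverage} of the block. Since $\sum_j\tau_j=n-\Tr(A^{-1}B)$, it measures the share of the dimension carried by $\nu_j$. Given integers $1\le k_j<m_j$, a set $\sigma$ is \emph{admissible} if $|\sigma\cap\nu_j|=k_j$ for every $j$. A block which is to be kept entirely can be included in $B$.

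Selecting few columns of a matrix while controlling the inverse is the subject of the restricted invertibility principle \cite{BT} and of spectral sparsification \cite{BSS}. When the selected columns must span the whole space, the trace of the inverse was estimated by de Hoog and Mattheij \cite{dHM}, Gluskin and Olevskii \cite{GO}, and Avron and Boutsidis \cite{AB}. Youssef \cite{Y} allowed summands of arbitrary rank and a fixed part $B$, and Xie and Xu \cite{XX} later obtained operator norm bounds for columns with a fixed part. With a nonpositive correction term omitted, the main result of \cite{Y} reads as follows.

\begin{theo}[Youssef]\label{youssef}
Suppose that there is a single block, of size $m$ and leverage $\tau$. For every integer $k$ with $\tau\le k\le m$, there is a set $\sigma$ of size $k$ such that
$$
\Tr(A_\sigma^{-1})\le\frac{m-\tau+1}{k-\tau+1}\,\Tr(A^{-1}).
$$
\end{theo}

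When there are several blocks, this theorem reduces any one of them to $\lceil\tau_j\rceil$ summands, the others serving as the fixed part. Our question is whether all of them can be reduced at once, so that each block is represented according to its leverage. For columns, Rado's theorem on independent transversals shows that there is no obstruction to invertibility. However, iterating Theorem~\ref{youssef} multiplies the losses, and each step may raise the leverages of the remaining blocks.

Selection under partition constraints has been studied in other forms. Determinants can be controlled up to an exponential factor by the work of Gurvits \cite{Gu} and of Nikolov and Singh \cite{NS}. For the smallest eigenvalue, the random rounding used in \cite{BLS} requires each summand to have leverage of order $1/\log n$. The results closest to ours come from the theorem of Marcus, Spielman and Srivastava \cite{MSS}. When one summand is removed from each block of size $k+1$, their theorem gives a bound independent of $n$ provided $(1+\sqrt{\tau})^2<k+1$, where $\tau=\max_j\tau_j$. For pairs of columns, Bownik, Casazza, Marcus and Speegle \cite{BCMS} improved this condition to $\tau<1/2$. Bownik and Londner \cite{BL} and Bownik \cite{Bo} select one vector from each block so as to obtain a Riesz sequence, which is dual to removing one column from each block. Chen and Liu \cite{CL} prescribe the number of vectors taken from each block in restricted invertibility. To our knowledge, these works do not determine how many summands of a general block must be kept.

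Our main result gives this number.

\begin{theo}\label{main}
Suppose that $\tau_j<k_j^2/(k_j+1)$ for every $j$, and put
$$
\widehat\tau_j=\Big(1+\frac1{k_j}\Big)\tau_j,\qquad
\kappa=\max_{j\le q}\frac{m_j-\widehat\tau_j}{k_j-\widehat\tau_j}.
$$
Then there is an admissible set $\sigma$ such that
$$
\Tr(A_\sigma^{-1})\le\kappa\Tr(A^{-1})-(\kappa-1)\Tr(A^{-2}B).
$$
\end{theo}

The loss is thus a maximum over the blocks rather than a product. The hypothesis always holds for $k_j=\lceil\tau_j\rceil+1$, but it may fail for $k_j=\lceil\tau_j\rceil$. The next theorem covers the remaining range.

\begin{theo}\label{beyond}
Let $0\le\varepsilon\le1/2$ and $m=\max_jm_j$. If $\tau_j\le(1-\varepsilon)k_j$ for every $j$, then there is an admissible set $\sigma$ such that
$$
A_\sigma\succeq\frac1m\,(1+4\varepsilon n)^{-1/\varepsilon}A .
$$
For $\varepsilon=0$, the power is understood as $e^{-4n}$.
\end{theo}

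Both statements have the correct form. To make this precise, let $K_n(m,k,\tau)$ be the supremum of
$$
\min_{\sigma\ {\rm admissible}}\ \frac{\Tr(A_\sigma^{-1})}{\Tr(A^{-1})}
$$
over all systems in dimension at most $n$ with $m_j=m$, $k_j=k$ and $\tau_j\le\tau$ for all $j$.

\begin{theo}\label{phases}
Fix $1\le k<m$ and $\tau>0$. Write $K_n=K_n(m,k,\tau)$ and $\widehat\tau=(1+1/k)\tau$.
\begin{enumerate}
\item If $\tau<k^2/(k+1)$, then $K_n\le(m-\widehat\tau)/(k-\widehat\tau)$. For $m=k+1$, this bound is the limit of $K_n$.
\item If $\tau=k^2/(k+1)$, then $K_n\to\infty$.
\item If $k^2/(k+1)<\tau<k$, then
$$
0<\liminf_{n\to\infty}\frac{\log K_n}{\log n}\le\limsup_{n\to\infty}\frac{\log K_n}{\log n}\le\frac{k}{k-\tau}.
$$
When $k-\tau\le1/8$, the lower limit is at least $1/(16(k-\tau))$.
\item If $\tau=k$, then $3^{n/(16k)-2}\le K_n\le me^{4n}$ for $n\ge32k$.
\item If $\tau>k$, then $K_n=\infty$ for large $n$.
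\end{enumerate}
All the lower bounds hold with $B=0$ and summands of rank at most one.
\end{theo}

Theorem~\ref{main} is a case of the following rounding statement, in which the fixed part need not be positive.

\begin{theo}\label{weighted}
Let $B$ be symmetric, let the $B_i$ be positive semidefinite, and let $\theta_1,\ldots,\theta_q\in(0,1)$ be such that $M=B+\sum_j\theta_jC_j$ is positive definite. Suppose that, for every $j$,
\begin{equation}\label{budget}
m_j\theta_j+\Big(1+\frac1{k_j}\Big)\theta_j(1-\theta_j)\Tr(M^{-1}C_j)\le k_j .
\end{equation}
Then, for some admissible $\sigma$, the matrix $A_\sigma$ is positive definite and $\Tr(A_\sigma^{-1})\le\Tr(M^{-1})$.
\end{theo}

To see where the threshold comes from, consider $k$ independent trials, each succeeding with probability $\tau/k$. Having $k-1$ successes is more likely than having $k$ exactly when $\tau<k^2/(k+1)$. We use the interlacing families and barrier functions of \cite{MSS}, and we reduce the effect of treating a whole block to a comparison of this kind. For Theorem~\ref{beyond}, we follow the inductive scheme of Gurvits \cite{Gu}, with the logarithm of the determinant replaced by a sum of small negative powers of the roots. Unlike the proof in \cite{Y}, these arguments do not give a polynomial time algorithm. We also leave open the rate of growth in (2) and the exact exponent in (3).

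Section 2 derives Theorem~\ref{main} and some consequences. Theorems~\ref{weighted}, \ref{beyond} and \ref{phases} are proved in Sections 3, 4 and 5 respectively.

\section{Derived results}

\begin{proof}[Proof of Theorem~\ref{main}]
Take every $\theta_j$ equal to $\theta=1/\kappa$. Then $M=\theta A+(1-\theta)B\succeq\theta A$, so the left side of (\ref{budget}) is at most $m_j\theta+(1-\theta)\widehat\tau_j\le k_j$. Theorem~\ref{weighted} therefore applies. By convexity, $(\theta+(1-\theta)b)^{-1}\le\kappa-(\kappa-1)b$ for $b\in[0,1]$. Applied to $A^{-1/2}BA^{-1/2}$, this gives
$$
M^{-1}\preceq\kappa A^{-1}-(\kappa-1)A^{-1}BA^{-1},
$$
and we take the trace.
\end{proof}

We now specialize to columns. Two additional columns per block are enough to recover the constant of Theorem~\ref{youssef} for all blocks simultaneously.

\begin{coro}\label{columns}
Let $U$ be a matrix with $n$ rows and rank $n$, whose columns are partitioned into $\nu_0,\nu_1,\ldots,\nu_q$. For $j\ge1$, let $\tau_j=\Vert(UU^t)^{-1/2}U_{\nu_j}\Vert_{\rm HS}^2$ and let $l_j$ be an integer with $\tau_j\le l_j\le m_j$. There is a set $\sigma\supset\nu_0$ with $|\sigma\cap\nu_j|\le l_j+2$ for all $j\ge1$ and
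$$
\Tr\big((U_\sigma U_\sigma^t)^{-1}\big)\le\max_{j\ge1}\frac{m_j-\tau_j+1}{l_j-\tau_j+1}\,\Tr\big((UU^t)^{-1}\big).
$$
\end{coro}

\begin{proof}
Let $B_i=u_iu_i^t$, where the $u_i$ are the columns. Put into the fixed part $\nu_0$ and every block with $m_j\le l_j+2$. For the other blocks take $k_j=l_j+2$. Then $\tau_j\le\widehat\tau_j<\tau_j+1$, so $k_j-\widehat\tau_j>l_j-\tau_j+1$, and Theorem~\ref{main} gives the result.
\end{proof}

\begin{Rq}
One additional column would not suffice. For $\tau_j=l_j=l\ge2$ and $m_j=l+2$, the constant above is $3$, whereas $K_n(l+2,l+1,l)\to l+2$ by Theorem~\ref{phases}.
\end{Rq}

Allowing an indefinite fixed part gives control of the smallest eigenvalue.

\begin{coro}\label{spectral}
Suppose that $m_j=m$, $k_j=k$ and $\tau_j\le\tau$ for all $j$, where $0<\tau<k^2/(k+1)$. With $\widehat\tau=(1+1/k)\tau$, there is an admissible $\sigma$ such that $A_\sigma\succeq\lambda A$, where
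$$
\lambda=\frac1{m^2}\Big(\sqrt{k(m-\widehat\tau)}-\sqrt{\widehat\tau(m-k)}\Big)^2 .
$$
\end{coro}

\begin{proof}
Let $a=k/m$, $b=\widehat\tau/m$ and $\theta=\sqrt{a\lambda/(1-b)}$. Since $0<\lambda<a(1-b)$, we have $0<\theta<a$. The definition of $\lambda$ gives $a+\lambda-b=2\sqrt{a\lambda(1-b)}$, and hence
$$
(a-\theta)(\theta-\lambda)=b\,\theta(1-\theta).
$$
In particular $\theta>\lambda$. Use Theorem~\ref{weighted} with $B-\lambda A$ in place of $B$ and with $\theta_j=\theta$. Then $M\succeq(\theta-\lambda)A$, so the left side of (\ref{budget}) is at most $m\theta+mb\,\theta(1-\theta)/(\theta-\lambda)=k$. Thus $A_\sigma-\lambda A$ is positive definite for some admissible $\sigma$.
\end{proof}

For $k=1$, $m=2$ and rank one summands, we get $\lambda=\frac12-\sqrt{\tau(1-\tau)}$, which is the bound of \cite{BCMS}.

Finally, suppose that no additional column is allowed, so that we extract a basis. Without constraints on the blocks, the loss is at most the number of columns \cite{GO}. With them, it can be exponential.

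\begin{coro}\label{basis}
Let $U$ have $n$ rows and rank $n$. Suppose that its columns are partitioned into blocks of size at most $m$ whose leverages $\tau_j$ are integers. Then there is a basis $U_\sigma$ containing exactly $\tau_j$ columns of the $j$-th block, with
$$
\Vert U_\sigma^{-1}\Vert_{\rm HS}^2\le me^{4n}\Tr\big((UU^t)^{-1}\big).
$$
For every $n\ge6$ divisible by $3$, there is such a matrix with $UU^t=Id$ and $m=3$ for which each of these bases satisfies $\Vert U_\sigma^{-1}\Vert_{\rm HS}^2\ge2^{n/3}$.
\end{coro}

\begin{proof}
Discard the blocks with $\tau_j=0$, fix those with $\tau_j=m_j$, and apply Theorem~\ref{beyond} with $k_j=\tau_j$ and $\varepsilon=0$.

For the example, write $n=3(L+1)$ and take an orthonormal basis $(e_{c,l})$ with $1\le c\le3$ and $0\le l\le L$. For each $c$ and each $l<L$, form the block
$$
\big\{e_{c,l}/\sqrt6+e_{c,l+1}/\sqrt3,\ \ e_{c,l}/\sqrt6-e_{c,l+1}/\sqrt3\big\}.
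$$
Add two copies of the block $\{e_{c,0}/\sqrt3\}_{c\le3}$ and one copy of $\{e_{c,L}/\sqrt3\}_{c\le3}$. Then $UU^t=Id$ and all leverages equal $1$. If $\sigma$ takes one column from each block, then for some $c$ it contains no copy of $e_{c,0}/\sqrt3$. For suitable signs, $y=\sum_l\pm2^{-l/2}e_{c,l}$ is orthogonal to every selected column except possibly $e_{c,L}/\sqrt3$. Hence $\Vert U_\sigma^ty\Vert^2\le2^{-L}/3\le2^{-n/3}\Vert y\Vert^2$.
\end{proof}

\section{Proof of Theorem~\ref{weighted}}

A real polynomial is \emph{stable} if it does not vanish when all its variables have positive imaginary part. Let $\cP$ be the class of stable polynomials, in $x$ and possibly other variables, which have total degree $n$ and in which $x^n$ has coefficient $1$. A member of $\cP$ in $x$ alone is real-rooted, and $\mr$ denotes its largest root. A real point $w$ is \emph{above the roots} of $G$ if $G(w')>0$ whenever $w'\ge w$ coordinatewise. For a variable $v$, put $\Phi_G^v=\partial_vG/G$. If $G$ is stable, then ${\rm Im}\,\Phi_G^v\le0$ when all variables are in the upper half-plane. We use the following standard facts, for which see \cite{MSS}.

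\begin{itemize}
\item[(a)] If $C$ is symmetric and the $D_i$ are positive semidefinite, then $\det(x\,Id+C+\sum_iz_iD_i)\in\cP$. Identifying variables, differentiating, or giving a variable a real value turns a stable polynomial into a stable polynomial or zero.
\item[(b)] Above the roots of a stable polynomial $G$, each $\Phi^v_G$ is nonincreasing in every variable.
\item[(c)] Suppose that all convex combinations of finitely many monic polynomials of degree $n$ are real-rooted. Then the largest root of one of them is at most the largest root of their average.
\item[(d)] Every $Q(x,z)\in\cP$ equals $\det(x\,Id+C+zD)$ for some $n\times n$ symmetric matrices $C$ and $D\succeq0$. This is a form of the Helton-Vinnikov theorem \cite{HV}; see \cite[Corollary 6.7]{BB}.
\end{itemize}

If $G$ is stable, then $G+w\,\partial_vG=wG\,(1/w+\Phi_G^v)$ is stable, with $w$ as an additional variable. It follows from (a) that $\cP$ is preserved by $1+c\,\partial_v$ for real $c$. It is also preserved by the \emph{linearization} in a variable $z\neq x$ at a real point $\theta$,
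$$
LG=G|_{z=\theta}+(z-\theta)\,\partial_zG|_{z=\theta}.
$$
The following lemma handles summands of arbitrary rank. It is a version of an observation of Cohen \cite{Co} (see also \cite{Br,Bo}), and we prove it in the Appendix.

\begin{lem}\label{linearize}
If $Q(x,z)\in\cP$, then $\mr Q(\cdot,z)\le\mr (LQ)(\cdot,z)$ for all real $\theta$ and $z$.
\end{lem}

Next we describe a random choice of $k$ indices among $m$. For a polynomial $p$ of degree at most $m$ in $z$, define
\begin{equation}\label{defT}
T_{k,m}\,p=\binom mk^{-1}[t^k]\ (1+t)^m\,p\Big(\frac t{1+t}\Big),
\end{equation}
where $[t^k]$ extracts the coefficient of $t^k$. Then $T_{k,m}z^l$ is the probability that a uniform $k$-subset of an $m$-set contains $l$ given elements. The map $t\mapsto t/(1+t)$ preserves the upper half-plane and $T_{k,m}1=1$. Hence, by (a), $T_{k,m}$ sends members of $\cP$ of degree at most $m$ in $z$ to members of $\cP$.

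\begin{lem}\label{select}
Let $R(x,(z_i))\in\cP$ be affine in each $z_i$, and let $f$ be the average of $R(x,\mathbf 1_\sigma)$ over the admissible sets. Then $f\in\cP$, and $\mr R(\cdot,\mathbf 1_\sigma)\le\mr f$ for some admissible $\sigma$.
\end{lem}

\begin{proof}
Let $S$ be a set of indices with $s_j=|S\cap\nu_j|\ge k_j$ for all $j$. Define $R_S(x,\zeta_1,\ldots,\zeta_q)\in\cP$ by setting $z_i=\zeta_j$ on $S\cap\nu_j$ and $z_i=0$ outside $S$. Let $f_S$ be the average of $R(x,\mathbf 1_\sigma)$ over the admissible $\sigma\subset S$. Checking on monomials, we find
\begin{equation}\label{average}
f_S=T_{k_1,s_1}\cdots T_{k_q,s_q}R_S\in\cP,
\end{equation}
where the $j$-th operator acts on $\zeta_j$. We start from the set of all indices and remove them one at a time without increasing $\mr f_S$. If $s_j>k_j$, then $f_S$ is the average of the $f_{S\setminus\{i\}}$ over $i\in S\cap\nu_j$. By (c) and (\ref{average}), it is enough to show that every convex combination of the corresponding $R_{S\setminus\{i\}}$ is stable.

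Fix $x,\zeta_1,\ldots,\zeta_q$ in the upper half-plane, and let $u_i$ be the value of $\Phi_R^{z_i}$ at the point defining $R_S$. As a function of $z_i$ alone, $R$ is affine and has no zero in the upper half-plane. So $u_i$ lies in the closed disk
$$
\{0\}\cup\{u\neq0:\ {\rm Im}(1/u)\ge{\rm Im}\,\zeta_j\}.
$$
Moreover $R_{S\setminus\{i\}}=(1-\zeta_ju_i)R_S$ is nonzero, so $u_i\ne1/\zeta_j$. Since $1/\zeta_j$ is an extreme point of the disk, no convex combination of the $u_i$ equals $1/\zeta_j$. This proves the required stability.
\end{proof}

The threshold enters through the next inequality. For $\theta\to0$ and $\gamma_a\le1$, it is part of Darroch's theorem \cite{Da} on the mode of a sum of Bernoulli variables. We need the dependence on $\theta$, and we must allow $\gamma_a>1$.

\begin{lem}\label{mode}
Let $1\le k<m$, $0<\theta<1$ and $\gamma_1,\ldots,\gamma_{m-1}\ge\theta$. Suppose that
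\begin{equation}\label{modehyp}
m\theta+\Big(1+\frac1k\Big)\sum_{a<m}(\gamma_a-\theta)\le k .
\end{equation}
Then the coefficients of $g(s)=\prod_{a<m}(1-\gamma_a+\gamma_as)=\sum_lc_ls^l$ satisfy $c_k\le c_{k-1}$.
\end{lem}

\begin{proof}
If all $\gamma_a$ equal $\theta$, then $c_k/c_{k-1}=(m-k)\theta/(k(1-\theta))\le1$. Suppose that $c_k>c_{k-1}$ at some other point satisfying (\ref{modehyp}).

We first use a reduction of Hoeffding \cite{Ho}. Maximize $c_k-c_{k-1}$ subject to $\gamma_a\ge\theta$, keeping $\sum_a\gamma_a$ fixed, and choose a maximizer with as many coordinates equal to $\theta$ as possible. When $\gamma_a+\gamma_b$ and the other coordinates are fixed, $c_k-c_{k-1}$ is an affine function of $\gamma_a\gamma_b$. If $\gamma_a>\gamma_b>\theta$, maximality forces this function to be constant, and we could move $\gamma_b$ to $\theta$. We may therefore assume that $\gamma_1=\cdots=\gamma_N=\gamma>\theta$ for some $N\ge1$, and that the other coordinates equal $\theta$. Now decrease $\gamma$ until $c_k=c_{k-1}$, and call this common value $c$. At that point $\gamma\ge\theta$ and
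\begin{equation}\label{strict}
m\theta+\Big(1+\frac1k\Big)N(\gamma-\theta)<k .
\end{equation}
In particular $\sum_a\gamma_a<k$. If $c$ were zero, then $0$ would be a multiple root of $g^{(k-1)}$. As $g$ is real-rooted, $s^{k+1}$ would divide $g$, and $k+1$ of the $\gamma_a$ would equal $1$. Hence $c\ne0$.

Let $c_l^a$ denote the coefficients of $g$ with the $a$-th factor removed, and $c_l^{ab}$ those with two factors removed. Coefficients out of range are zero. Put
$$
\pi_a=\frac{\gamma_ac^a_{k-1}}c,\qquad d_a=\frac{\gamma_a(c^a_{k-1}-c^a_{k-2})}c .
$$
The coefficients of $s^{k-1}$ and $s^{k-2}$ in $g'$ give $\sum_a\pi_a=k$ and $\sum_ad_a=1$. The relation $c_l=(1-\gamma_a)c^a_l+\gamma_ac^a_{l-1}$, for $l=k-1$, gives $\pi_a=\gamma_a(1+d_a)$. Summing over $a$, we obtain
$$
k=m\theta+N(\gamma-\theta)(1+d_1).
$$
To contradict (\ref{strict}), it remains to show that $d_1\le1/k$. The same relation, and its analogue for $c_l^a$, yield
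\begin{align*}
c^2d_1&=\gamma(1-\gamma)\big[(c^1_{k-1})^2-c^1_{k-2}c^1_k\big],\\
c^2(\pi_1d_a-\pi_ad_1)&=\gamma\gamma_a(\gamma-\gamma_a)\big[(c^{1a}_{k-2})^2-c^{1a}_{k-3}c^{1a}_{k-1}\big]\qquad(a\neq1).
\end{align*}
Both brackets are nonnegative by Newton's inequalities, which hold for every real-rooted polynomial. If $\gamma\ge1$, the first identity gives $d_1\le0$. If $\gamma<1$, all coefficients are nonnegative, so $c=c_k\ge\gamma c^1_{k-1}$ and $\pi_1\le1$. Summing the second identity over $a$ then gives $kd_1\le\pi_1\le1$.
\end{proof}

We can now treat one block. This is the step that will be iterated.

\begin{lem}\label{step}
Let $1\le k<m$, $0<\theta<1$ and $T=T_{k,m}$. Let $G(y,z)\in\cP$ have degree at most $m$ in $z$, where $y$ denotes all the other variables, including $x$. Suppose that $(y^0,\theta)$ is above the roots of $G$ and that
$$
m\theta+\Big(1+\frac1k\Big)\theta(1-\theta)\,\Phi^z_G(y^0,\theta)\le k .
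$$
Then $y^0$ is above the roots of $TG$, and $\Phi^v_{TG}(y^0)\le\Phi^v_G(y^0,\theta)$ for every coordinate $v$ of $y$.
\end{lem}

\begin{proof}
We claim that, if $b_1,\ldots,b_{m-1}\ge0$ have sum at most $\Phi_G^z(y^0,\theta)$, then
\begin{equation}\label{positive}
T\Big[(z-\theta)\prod_{a<m}\big(1+b_a(z-\theta)\big)\Big]\ge0 .
\end{equation}
Indeed, substitute $t=\theta s/(1-\theta)$ in (\ref{defT}). Then $z-\theta$ becomes $\theta(1-\theta)(s-1)/(1-\theta+\theta s)$. The left side of (\ref{positive}) is therefore a positive multiple of
$$
[s^k]\ (s-1)\prod_{a<m}(1-\gamma_a+\gamma_as),\qquad\text{where }\gamma_a=\theta+\theta(1-\theta)b_a .
$$
This is $c_{k-1}-c_k$, which is nonnegative by Lemma~\ref{mode}.

Fix $y\ge y^0$. The polynomial $p(z)=G(y,z)$ is real-rooted and positive on $[\theta,\infty)$. Thus
$$
p(z)=p(\theta)\prod_{a\le m}\ell_a(z),\qquad\ell_a(z)=1+b_a(z-\theta),\qquad b_a\ge0,
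$$
and $\sum_ab_a=\Phi_G^z(y,\theta)\le\Phi_G^z(y^0,\theta)$ by (b). Since
$$
\prod_{a\le m}\ell_a=1+\sum_{a\le m}b_a(z-\theta)\,\ell_1\cdots\ell_{a-1},
$$
inequality (\ref{positive}) gives $Tp\ge p(\theta)>0$. So $y^0$ is above the roots of $TG$.

Now take $y=y^0$ and put $r(z)=\partial_vG(y^0,z)$. The real rational function $r/p$ has nonpositive imaginary part on the upper half-plane. It therefore has the form
$$
\frac{r(z)}{p(z)}=\alpha-\alpha_\infty z+\sum_\rho\frac{\alpha_\rho}{z-\rho},\qquad\alpha_\infty,\alpha_\rho\ge0,
$$
where $\rho$ runs over the distinct roots of $p$, all smaller than $\theta$. If $\alpha_\infty>0$, then $\deg p<\deg r\le m$, so one of the $\ell_a$ is the constant $1$. Subtracting the value at $\theta$, we get
$$
r(z)=\frac{r(\theta)}{p(\theta)}\,p(z)-\sum_{a\le m}\omega_a\,(z-\theta)\frac{p(z)}{\ell_a(z)}
$$
with all $\omega_a\ge0$. By (\ref{positive}), $Tr\le(r(\theta)/p(\theta))\,Tp$, which is the second assertion.
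\end{proof}

\begin{proof}[Proof of Theorem~\ref{weighted}]
Let $P=\det(x\,Id+B+\sum_iz_iB_i)$, and let $\widetilde P\in\cP$ be obtained by linearizing $P$ in every $z_i$, at $\theta_j$ when $i\in\nu_j$. In the variables $x$ and $w_i=z_i-\theta_j$, we have $P=\det(M+x\,Id+\sum_iw_iB_i)$. This has nonnegative coefficients and a positive constant term, and linearization only deletes the monomials divisible by some $w_i^2$.

Define $F(x,\zeta_1,\ldots,\zeta_q)$ by setting $z_i=\zeta_j$ on $\nu_j$ in $\widetilde P$. It has degree at most $m_j$ in $\zeta_j$. The point $(0,\theta_1,\ldots,\theta_q)$ is above its roots, and at this point
$$
\Phi_F^{\zeta_j}=\Tr(M^{-1}C_j),\qquad\Phi_F^x=\Tr(M^{-1})=:\phi .
$$
Apply Lemma~\ref{step} to $\zeta_1,\ldots,\zeta_q$ in turn. Its hypothesis holds at each step by (\ref{budget}), because the previous steps do not increase the remaining barrier functions. By (\ref{average}), the final polynomial $f$ is the average of $\widetilde P(x,\mathbf 1_\sigma)$ over the admissible sets. All its roots are negative, and $f'(0)/f(0)\le\phi$. As $f'/f$ is strictly decreasing on $[0,\infty)$, the polynomial $f-f'/\phi$ has no positive root.

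Let $\Delta=1-\phi^{-1}\partial_x$, which preserves $\cP$ and commutes with the linearizations. Lemma~\ref{select}, applied to $\Delta\widetilde P$, gives an admissible $\sigma$ with $\mr\Delta\widetilde P(\cdot,\mathbf 1_\sigma)\le0$. We undo the linearizations one variable at a time, keeping the other variables at their values in $\mathbf 1_\sigma$. By Lemma~\ref{linearize}, $\mr\Delta P(\cdot,\mathbf 1_\sigma)\le0$.

On $(-\lambda_{\min}(A_\sigma),\infty)$, the function $\Tr((x\,Id+A_\sigma)^{-1})$ decreases from $+\infty$ to $0$. The point $x_0$ where it equals $\phi$ is a root of $\Delta P(\cdot,\mathbf 1_\sigma)$, so $x_0\le0$. Hence $A_\sigma$ is positive definite and $\Tr(A_\sigma^{-1})\le\phi$.
\end{proof}

\section{Proof of Theorem~\ref{beyond}}

Beyond the threshold, we no longer fix the weights in advance. Instead we carry through the induction an inequality which holds for all weights. For $0<\varepsilon\le1/2$ and $f=\prod_{a\le n}(x+\lambda_a)$ with all $\lambda_a>0$, put
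\begin{equation}\label{psi}
\Psi(f)=\sum_{a\le n}\lambda_a^{-\varepsilon}=\frac{\sin\pi\varepsilon}{\pi}\int_0^\infty x^{-\varepsilon}\,\frac{f'(x)}{f(x)}\,dx .
\end{equation}

\begin{lem}\label{power}
Let $Q(x,z)\in\cP$ have nonnegative coefficients and a positive constant term. Suppose that the coefficient $t$ of $x^{n-1}z$ is at most $1-\varepsilon$, and let $f=(Q+\partial_zQ)(\cdot,0)$. Then there is $z\in(0,1]$ such that
$$
\Psi(f)\le\Psi(Q(\cdot,z))-t(z^{-\varepsilon}-1)+3\varepsilon t .
$$
\end{lem}

\begin{proof}
Write $Q=\det(x\,Id+C+zD)$ as in (d). Then $C$ is positive definite and $\Tr D=t$. If $t=0$, take $z=1$. Otherwise the function $\alpha(x)=\Tr(D(x\,Id+C)^{-1})$ decreases strictly to $0$ on $[0,\infty)$ and satisfies $\alpha(x)\le t/x$. Take $z=1/(1+\alpha(0))$.

We have $f=(1+\alpha)\,Q(\cdot,0)$. Since $\Phi_Q^x(x,z)=\Tr((x\,Id+C+zD)^{-1})$ is convex in $z$, it is at least $\Phi_Q^x(x,0)+z\alpha'(x)$. Therefore
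$$
\Phi_Q^x(x,z)-\frac{f'(x)}{f(x)}\ge-\alpha'(x)\Big(\frac1{1+\alpha(x)}-z\Big)\ge0 .
$$
We insert this in (\ref{psi}), use $x^{-\varepsilon}\ge(\alpha(x)/t)^\varepsilon$, substitute $u=\alpha(x)$ and integrate by parts:
\begin{align*}
\Psi(Q(\cdot,z))-\Psi(f)&\ge\frac{\sin\pi\varepsilon}{\pi t^\varepsilon}\int_0^{\alpha(0)}u^\varepsilon\Big(\frac1{1+u}-z\Big)du\\
&=\frac{\sin\pi\varepsilon}{\pi(1+\varepsilon)t^\varepsilon}\int_0^{\alpha(0)}\frac{u^{1+\varepsilon}}{(1+u)^2}\,du .
\end{align*}
The factor in front of the last integral is at least $\varepsilon t$. Indeed, Euler's product and the inequality $1-\varepsilon^2/l^2\ge(1-1/l^2)^{\varepsilon^2}$ give
$$
\frac{\sin\pi\varepsilon}{\pi\varepsilon(1+\varepsilon)}=(1-\varepsilon)\prod_{l\ge2}\Big(1-\frac{\varepsilon^2}{l^2}\Big)\ge(1-\varepsilon)2^{-\varepsilon^2}\ge(1-\varepsilon)^{1+\varepsilon}\ge t^{1+\varepsilon}.
$$
By convexity, $u^{1+\varepsilon}\ge(1+u)^{1+\varepsilon}-(1+\varepsilon)(1+u)^\varepsilon$. The last integral is thus at least
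$$
\frac{z^{-\varepsilon}-1}\varepsilon-\frac{1+\varepsilon}{1-\varepsilon}\ge\frac{z^{-\varepsilon}-1}\varepsilon-3,
$$
and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{beyond}]
After a congruence we have $A=Id$. We may also assume that $B$ is positive definite and $\varepsilon>0$. To see this, replace $B$ by $(1-\delta)B+\delta\,Id$, each $B_i$ by $(1-\delta)B_i$, and $\varepsilon$ by $\max(\varepsilon,\delta)$. Then let $\delta\to0$, using that there are finitely many admissible sets.

Let $N=\sum_jk_j$, and let $D_1,\ldots,D_N$ be the list in which each $C_j/k_j$ is repeated $k_j$ times. Then $B+\sum_lD_l=Id$, and the numbers $t_l=\Tr D_l$ satisfy $t_l\le1-\varepsilon$ and $\sum_lt_l\le n$. Define
$$
H_0=\det\Big(x\,Id+B+\sum_{l\le N}z_lD_l\Big),\qquad H_l=(1+\partial_{z_l})H_{l-1}\big|_{z_l=0}.
$$
These polynomials belong to $\cP$ and have nonnegative coefficients and positive constant terms. We claim that, for all $z_{l+1},\ldots,z_N>0$,
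\begin{equation}\label{invariant}
\Psi\big(H_l(\cdot,z_{l+1},\ldots,z_N)\big)\le n+3\varepsilon\sum_{i\le l}t_i+\sum_{i>l}t_i(z_i^{-\varepsilon}-1).
\end{equation}

For $l=0$, let $w$ be a unit eigenvector of $B+\sum_iz_iD_i$. Its eigenvalue is the mean of $1,z_1,\ldots,z_N$ with weights $w^tBw,w^tD_1w,\ldots,w^tD_Nw$. Jensen's inequality, summed over an eigenbasis, gives $\Psi\le\Tr B+\sum_it_iz_i^{-\varepsilon}$, which is (\ref{invariant}).

For $l\ge1$, fix $z_{l+1},\ldots,z_N$ and regard $H_{l-1}$ as a polynomial in $x$ and $z_l$. The coefficient of $x^{n-1}z_l$ is still $t_l$, because this monomial has maximal total degree. Lemma~\ref{power} provides a value of $z_l$, and the induction hypothesis at that value gives (\ref{invariant}).

Write $H_N=\prod_a(x+\lambda_a)$. The coefficient of $x^{n-1}$ shows that $\sum_a\lambda_a=\Tr B+\sum_lt_l=n$. Hence (\ref{invariant}) gives
$$
\sum_{a\le n}\big(\lambda_a^{-\varepsilon}-1+\varepsilon(\lambda_a-1)\big)\le3\varepsilon n .
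$$
Each term is nonnegative by convexity. So $\lambda_a^{-\varepsilon}\le1+\varepsilon+3\varepsilon n$, and every $\lambda_a$ is at least $\lambda:=(1+4\varepsilon n)^{-1/\varepsilon}$.

It remains to select the indices, which we do as in \cite{MSS}. The polynomial $H_N$ depends affinely on each $D_l$, and it is real-rooted for all positive semidefinite $D_1,\ldots,D_N$. Moreover $C_j/k_j$ is the average of the matrices $(m_j/k_j)B_i$ over $i\in\nu_j$. By (c), we can replace the $D_l$, one after another, by matrices $X_l$ of this form without increasing the largest root. Lemma~\ref{linearize}, used in each variable with $\theta=0$ and $z=1$, then gives $B+\sum_lX_l\succeq\lambda\,Id$. At most $k_j$ indices of $\nu_j$ have been used, each at most $k_j$ times. Any admissible set $\sigma$ containing all the indices used satisfies $mA_\sigma\succeq B+\sum_lX_l$.
\end{proof}

\section{Proof of Theorem~\ref{phases}}

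We arrange the blocks along a tree, in such a way that every choice in a block passes the same defect on to the next level. Related constructions are known for independent transversals in graphs \cite{ST} and for perfect matchings \cite{ACFK}.

Fix $k,L\ge1$, positive integers $D_0,\ldots,D_L$ and numbers $\beta_1,\ldots,\beta_L\in(0,1)$. Put $\beta_0=\beta_{L+1}=0$. We construct an orthonormal basis divided into levels $0,\ldots,L$, where level $0$ consists of one vector $e_0$. To each basis vector $e$ of level $l$ we attach $D_l$ blocks.

If $l<L$, each of these blocks receives $k$ new basis vectors of level $l+1$. In their span $E$, choose the vertices $s_0,\ldots,s_k$ of a regular simplex with $\langle s_i,s_{i'}\rangle=\delta_{ii'}-1/(k+1)$. Then $\sum_is_i=0$, and $\sum_is_is_i^t$ is the orthogonal projection $P_E$. If $l=L$, put $E=\{0\}$ and $s_i=0$. The block consists of the $k+1$ matrices $u_iu_i^t$, where
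$$
u_i=\sqrt{\frac{1-\beta_l}{(k+1)D_l}}\;e+\sqrt{\beta_{l+1}}\;s_i .
$$
Their sum is $\frac{1-\beta_l}{D_l}ee^t+\beta_{l+1}P_E$. With $B=0$ we thus have $A=Id$, and a block attached at level $l$ has leverage
\begin{equation}\label{treelev}
\frac{1-\beta_l}{D_l}+k\beta_{l+1}.
\end{equation}

\begin{lem}\label{tree}
Let $\rho_l=\beta_l/(k(1-\beta_l))$ and $p_l=\rho_1\cdots\rho_l$, with $p_0=1$. If $\sigma$ omits one index from each block and $A_\sigma$ is invertible, then
$$
e_0^tA_\sigma^{-1}e_0\ge\frac{k+1}k\sum_{l=0}^Lp_l .
$$
\end{lem}

\begin{proof}
For a block $j$ attached at a level $l<L$, let $g_j$ be the unit vector in the direction of the omitted vertex. Each retained vertex satisfies $\langle s_i,g_j\rangle=-1/\sqrt{k(k+1)}$. Define unit vectors $f_l$, supported on level $l$, by $f_0=e_0$ and
$$
f_{l+1}=\frac1{\sqrt{D_l}}\sum_{e\text{ of level }l}\langle f_l,e\rangle\sum_{j\text{ attached to }e}g_j .
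$$
Let $y=\sum_{l\le L}t_lf_l$ and put $t_{L+1}=0$. If $u_i$ is retained in a block attached to a vector $e$ of level $l$, then
$$
\langle u_i,y\rangle=\frac{\langle f_l,e\rangle}{\sqrt{(k+1)D_l}}\,r_l,\qquad\text{where }r_l=\sqrt{1-\beta_l}\;t_l-\sqrt{\beta_{l+1}/k}\;t_{l+1}.
$$
Hence $y^tA_\sigma y=\frac k{k+1}\sum_lr_l^2$. Solving a triangular system, choose the $t_l$ so that $r_l=\sqrt{p_l}$ for all $l$. The sum $\sum_l\sqrt{p_l}\,r_l$ telescopes to $t_0$, so $\langle y,e_0\rangle=\sum_lp_l$. The lemma follows from $\langle y,e_0\rangle^2\le(y^tA_\sigma y)(e_0^tA_\sigma^{-1}e_0)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{phases}]
The upper bound in (1) is given by Theorem~\ref{main}. Those in (3) and (4) are given by Theorem~\ref{beyond} with $\varepsilon=1-\tau/k\le1/2$.

For the lower bounds we may take $m=k+1$, since adding zero matrices to the blocks does not improve the best selection. It is also enough to bound $e_0^tA_\sigma^{-1}e_0$ from below in a system with $A=Id$. Indeed, apply to all vectors the linear map which fixes $e_0$ and multiplies $e_0^\perp$ by a large number. The leverages are unchanged, the new $\Tr(A^{-1})$ is arbitrarily close to $1$, and the new $\Tr(A_\sigma^{-1})$ is at least the old $e_0^tA_\sigma^{-1}e_0$.

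Let $\tau<k$. Take $D_l=D$ large and $\beta_1=\cdots=\beta_L=(\tau-1/D)/k$. By (\ref{treelev}), all leverages are at most $\tau$. The dimension is at most $(kD)^{L+1}$, and the $\rho_l$ have a common value $\rho$, which tends to $\rho_\infty=\tau/(k(k-\tau))$ as $D\to\infty$.

If $\tau<k^2/(k+1)$, then $\rho_\infty<1$. Letting $L$ and then $D$ tend to infinity in Lemma~\ref{tree}, we obtain
$$
\lim_{n\to\infty}K_n\ge\frac{k+1}{k(1-\rho_\infty)}=\frac{k+1-\widehat\tau}{k-\widehat\tau}.
$$
This proves (1), and (2) follows because $K_n$ is nondecreasing in $\tau$. If $\tau>k^2/(k+1)$, fix $D$ such that $\rho>1$. Then $K_n\ge\rho^L$ whenever $n\ge(kD)^{L+1}$, so the lower limit in (3) is positive.

To approach $\tau=k$, we let the tree branch rarely. Fix an integer $h\ge1$ and perform the construction with $k=1$. Let the numbers $1-\beta_1,1-\beta_2,\ldots$ run periodically through
$$
\frac{h+1}{8h},\ \frac{h+2}{8h},\ \ldots,\ \frac{2h}{8h}.
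$$
Take $D_0=8$, take $D_l=2$ when $l$ is a positive multiple of $h$, and take $D_l=1$ otherwise. By (\ref{treelev}), the leverage is $1-1/(8h)$ at the levels $l<L$ and at most $1/4$ at level $L$. Every $\rho_l$ is at least $3$. The number of blocks and the dimension are both at most $8(L+1)2^{L/h}$.

For general $k$, add to each block the projections onto $k-1$ new basis vectors of its own. This raises each leverage by $k-1$. A selection which omits one of the new summands is singular, and any other admissible selection omits one index from each original block. Lemma~\ref{tree} therefore gives
$$
K_n\Big(k+1,\,k,\,k-\frac1{8h}\Big)\ge3^L\qquad\text{whenever }n\ge8k(L+1)2^{L/h}.
$$
If $0<k-\tau\le1/8$, take $h=\lfloor1/(8(k-\tau))\rfloor$. The lower limit in (3) is then at least $h\log_23\ge1/(16(k-\tau))$. If $\tau=k$, take $h=L=\lfloor n/(16k)\rfloor-1$, which gives (4).

Finally, let $\tau>k$ and choose $q$ with $k+1/q\le\tau$. By the Schur-Horn theorem, $\mathbb R^{kq+1}$ contains $(k+1)q$ vectors of equal norm with $\sum_iu_iu_i^t=Id$. Split them into $q$ blocks of size $k+1$. Each block has leverage $k+1/q$, and an admissible set contains only $kq$ vectors. This proves (5).
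\end{proof}

\section{Appendix}

We prove Lemma~\ref{linearize} by realizing the linearized polynomial as the characteristic polynomial of a suitable rank one perturbation.

\begin{proof}[Proof of Lemma~\ref{linearize}]
Put $\delta=z-\theta$. By (d), we can write $Q(x,z)=\det(x\,Id+C+\delta D)$ with $D\succeq0$ and, after a change of orthonormal basis, with $C$ diagonal. Then
$$
(LQ)(x,z)=\prod_a(x+C_{aa})+\delta\sum_aD_{aa}\prod_{b\ne a}(x+C_{bb})=\det(x\,Id+C+\delta vv^*)
$$
for every $v\in\mathbb C^n$ such that $|v_a|^2=D_{aa}$ for all $a$.

Let $w$ be a real unit eigenvector for the smallest eigenvalue of $C+\delta D$. Let $(e_a)$ be the standard basis and put $g_a=w_aD^{1/2}e_a$, so that $\Vert g_a\Vert=|w_a|\sqrt{D_{aa}}$. We choose the arguments of $v_1,\ldots,v_n$ successively so that, for every $l$,
$$
|w_1v_1+\cdots+w_lv_l|=\Vert g_1+\cdots+g_l\Vert .
$$
This is possible because, as the argument of $v_l$ varies, the left side takes every value allowed by the triangle inequality. For $l=n$ we get $w^tvv^*w=w^tDw$. Hence
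$$
\lambda_{\min}(C+\delta vv^*)\le w^t(C+\delta vv^*)w=\lambda_{\min}(C+\delta D),
$$
which is the required inequality between the largest roots.
\end{proof}

\end{document}
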